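# Towards Pipelined Deployment in Reinforcement Learning: Lower Bound and Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

Deployment-efficient reinforcement learning (RL) counts policy updates, and lets every episode finish before the next update. Known algorithms for linear MDPs use $H$ deployments, so they run for order $H^2$ time steps. We ask how long learning takes if episodes may span several deployments, while consecutive deployments must be $\Delta$ steps apart. For linear MDPs of dimension $d$ and a budget of $n$ episodes, from polynomial up to exponential in $H$, the answer is
$$H+\Theta(\Delta H/\log_d n).$$
The length of an episode is therefore paid once, rather than once per deployment. One algorithm attains this bound for every $\Delta$, with no reachability assumption. It shows that $O(H)$ time and the optimal order of deployments can be achieved together. With $\Delta=H$, it closes the logarithmic gap in the ordinary deployment complexity of linear MDPs.

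## 1 Introduction

Policies in healthcare or education are updated rarely, because each update must be validated. Huang et al. (2022) formalized this concern as *deployment complexity*. For linear MDPs with batches of $N$ episodes, they proved that $\Omega(H/\log_d(NH))$ deployments are necessary, and that $H$ suffice under a reachability assumption.

In these applications the episodes are slow too: one episode may be a course of treatment or a school year. Waiting for $H$ of them in sequence can cost far more than validating $H$ policies. A natural remedy is to enrol a new cohort before the previous one has finished, and to apply each new policy to everyone still enrolled. We call this *pipelined deployment*. Its difficulty is that an episode in progress has already taken irreversible actions based on older information. We address two questions.

*Q1: If deployments must be $\Delta$ steps apart, how much time does learning take?*

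*Q2: Does saving time require more deployments?*

Write $K^\star=H/\log_d n$. In Section 3 we show that every learner needs $H+\Omega(\Delta K^\star)$ time and $\Omega(K^\star)$ deployments. In Section 4 we give an algorithm that launches $O(K^\star)$ cohorts, $\Delta$ steps apart, and stops when the last one finishes. Three choices of $\Delta$ are worth recording.

| Method | Deployments | Time |
|---|---|---|
| Huang et al. (2022); Qiao & Wang (2023); Zhang et al. (2025) | $H$ | $\Theta(H^2)$ |
| This paper, $\Delta=H$ (no overlap) | $O(K^\star)$ | $O(HK^\star)$ |
| This paper, $\Delta=\Theta(\log_d n)$ | $O(K^\star)$ | at most $3H$ |
| This paper, $\Delta=1$ | $H+O(K^\star)$ | $H+O(K^\star)$ |

The second row shows that the lower bound of Huang et al. is tight, including its logarithm. The third answers Q2 in the negative, up to constants. By the fourth, for each fixed $\eta>0$, polynomially many episodes suffice to learn in time $(1+\eta)H$.

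Our main tool is a potential function on flows through the layers. At each deployment, all cohorts follow the flow that maximizes it. Its curvature pays for whatever the learner later finds it should have done instead.

### 1.1 Closely Related Works

**Deployment complexity.** Qiao & Wang (2023) improved the sample complexity with $H$ deployments, and Zhang et al. (2025) removed the reachability assumption. For tabular MDPs with $A$ actions, Barnea et al. (2026) give an $H$-phase algorithm and remark that the number of phases can be halved. They also show that $\rho$ phases need $\Omega(A^{H/\rho}/\rho)$ agents. In all these works a batch ends before the next begins. Their polynomial factors are much smaller than ours.

**Collective graph exploration.** The closest precedent for our time bound is due to Dereniowski et al. (2015). They explore a graph with $v$ vertices and radius $H$ in time $H(1+\frac1{c-1}+o(1))$, using $Hv^c$ agents released in waves. We take the schedule of waves from them. Their analysis follows a fixed path in a tree. Stochastic MDPs offer no such tree, since the best policy for reaching a state need not extend the best policy for reaching any one state of the preceding layer. Moreover, our bounds must not depend on the number of states.

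**Techniques.** We use known states and optimism (Kearns & Singh, 2002; Brafman & Tennenholtz, 2002), entropic regularization of flows (Zimin & Neu, 2013), the optimality condition for log-optimal portfolios (Cover & Thomas, 2006), and barycentric spanners (Awerbuch & Kleinberg, 2008). Counting large jumps of a determinant and discretizing greedy policies both follow Huang et al. (2022).

## 2 Preliminaries

**Notation.** We write $[m]=\{1,\dots,m\}$ and $\|v\|_B^2=v^\top Bv$. For a function $g(s,a)$ and a randomized action rule $\pi$, $g(s,\pi)$ is the average of $g(s,a)$ under $\pi$. For a kernel $P$ and a pair $x=(s,a)$, we write $Pf(x)=\sum_{s'}P(s'|x)f(s')$.

### 2.1 Episodic Linear MDPs

The sets $\mathcal S$ and $\mathcal A$ are finite but arbitrarily large. Episodes have $H\ge3$ steps and start at a fixed state $s_1$; a random start costs one extra layer. A feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ with $\|\phi\|\le1$ is known.

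A transition kernel is *linear* if $P(s'|x)=\langle\phi(x),\mu(s')\rangle$, where $\|\sum_{s'}f(s')\mu(s')\|\le\sqrt d$ for all $f:\mathcal S\to[0,1]$. Let $\mathcal G$ be the set of functions $\mathcal S\times\mathcal A\to[0,1]$ that are linear in $\phi$.

**Assumption A.** The unknown kernels $P_1,\dots,P_H$ are linear, and the rewards $r_1,\dots,r_H$ belong to $\mathcal G$.

The set $\mathcal G$ is compact and convex. It contains the constant $1=P_11$.

Every finite subset of $\mathbb R^d$ has a *spanner*: $d$ members, possibly repeated, that express every member with coefficients in $[-1,1]$. A basis of its span with maximum volume works, by Cramer's rule. Let $\sigma(\cdot|s)$ be uniform over a spanner of $\{\phi(s,a)\}_a$, and put $\Phi(s)=\mathbb E_{a\sim\sigma}[\phi(s,a)\phi(s,a)^\top]$. For every linear kernel $P$ and every $B\succeq0$,
$$P(s'|s,a)\le d\,P(s'|s,\sigma),\qquad \|\phi(s,a)\|_B^2\le d^2\operatorname{tr}(B\Phi(s)),\qquad \sum_{s'}\max_xP(s'|x)\le d.\tag{1}$$
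The last inequality uses a spanner of the set of all features.

### 2.2 A Concrete Definition of Pipelined Deployment

**Definition 2.1.** Time passes in ticks. Each episode in progress takes one step per tick, and cannot be paused or copied. A *learner with latency $\Delta$* divides time into rounds of at least $\Delta$ ticks. At the start of a round it sees all data so far and makes one *deployment*, which fixes:

- the length of the round;
- the launch times of new episodes within the round;
- the policy that all episodes follow during the round.

The policy may use an episode's own history and private random seed. The learner may stop within its last round, and then returns a policy. We write $T$, $R$ and $n$ for worst-case bounds on its numbers of ticks, deployments and episodes.

If rounds last $H$ ticks and each launches one batch at its first tick, this is the protocol of Huang et al. (2022, Definition 2.1).

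## 3 Lower Bound for Pipelined Deployment

**Theorem 3.1.** Let $d\ge3$ and $\varepsilon<1/2$. Suppose a learner with latency $\Delta$ returns an $\varepsilon$-optimal policy with probability at least $2/3$ in every MDP satisfying Assumption A. Then, with $\ell=\lceil\log_{d-1}(8n)\rceil$,
$$T\ge H-1+\frac\Delta2\Big\lfloor\frac{H-2}{4\ell}\Big\rfloor,\qquad R\ge1+\Big\lfloor\frac{H-2}{\ell}\Big\rfloor .$$
This holds even if the reward is known.

The bound on $R$ is the information-frontier argument of Huang et al. (2022, Theorem 3.2), which survives pipelining. For the bound on $T$, consider an episode that trails the leading episodes by at most $\Delta/2$ ticks. For half of each round it cannot use what they have just discovered, so it must guess and soon fails. The proof is in Appendix A.

## 4 Towards Optimal Pipelined Deployment

**Theorem 4.1.** Let $K\in[H]$, let $\Delta\ge1$ be an integer, and let $\varepsilon,\delta\in(0,1)$. Algorithm 2 has latency $\Delta$ and launches $K$ cohorts of
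$$N\le(5d)^{35H/K}\cdot\operatorname{poly}\big(d,H,1/\varepsilon,\log(e/\delta)\big)$$
episodes each. It uses $T=H+(K-1)\Delta$ ticks and $R=K+\lceil H/\Delta\rceil-1$ deployments. With probability at least $1-\delta$, its data yield an $\varepsilon$-optimal policy simultaneously for all rewards satisfying Assumption A.

**Corollary 4.2.** There is an absolute constant $C_0$ with the following property. Let $d\ge3$, $\varepsilon<1/2$, $\delta\le1/3$, and
$$\big(dH\log(e/\delta)/\varepsilon\big)^{C_0}\le n\le d^{H/C_0}.$$
Then the optimal time with latency $\Delta$ is $H+\Theta(\Delta K^\star)$. The optimal number of deployments is $\Theta(K^\star)$, with or without overlap.

*Proof.* Take $K=\lceil C_1K^\star\rceil$, where the constant $C_1$ ensures $(5d)^{35H/K}\le\sqrt n$. For large $C_0$ we have $K\le H$ and $KN\le n$. Theorem 4.1 gives the upper bound on time, and with $\Delta=H$ the upper bound on deployments. In Theorem 3.1, $\ell=\Theta(\log_dn)$ and both floors are at least 4. This gives the lower bounds. ∎

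The choice $\Delta=\lceil H/K\rceil$ gives $R<2K$ and $T\le3H$, which is the third row of the table.

**The schedule.** Rounds last $\Delta$ ticks, and cohort $k$ acts at layer $h$ at tick $(k-1)\Delta+h$. We say that it *crosses* layer $h$ at that tick. In each round, each layer is crossed by at most one cohort. Between rounds, each of the layers $2,\dots,H$ holds at most one cohort.

### 4.1 Routing Cohorts through a Gradually Revealed Model

We first solve a problem with no sampling error. Each layer is a copy of a finite set $Y$ of *atoms*, with uniform distribution $u$. Fix $D\ge1$, a set $Y_0\subseteq Y$ whose uniform distribution $u_0$ satisfies $u_0\le Du$, and a starting atom $y_1\notin Y_0$.

Each layer $h\in[H]$ has a set $O_h\subseteq Y\setminus Y_0$ of *known* atoms. It is initially empty, and an adversary enlarges it in each round. When $y$ becomes known, the adversary permanently assigns it a polytope $\mathcal C_h(y)$ of strictly positive distributions on $Y$, and a member $\bar p_h(\cdot|y)$, such that
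$$p\le Du\quad\text{and}\quad p\le d\,\bar p_h(\cdot|y)\qquad\text{for all }p\in\mathcal C_h(y).\tag{2}$$
The polytope represents the available transitions, and $\bar p$ represents a random action.

Cohort $k$ is represented by distributions $q^k_h$ on $Y$, starting from the point mass at $y_1$. Let $h(k)$ be its current layer, which is $1$ before launch and $H+1$ after completion. Let $k_h$ be the number of cohorts that have crossed layer $h$.

A *flow* $\nu$ is the list of consecutive-pair marginals of a random path $(y_1,\dots,y_{H+1})$ that starts at $y_1$ and has $y_{H+1}\sim u_0$. Flows form a polytope. Write $\nu_h$ for the law of $y_h$ and $\nu_h(\cdot|y)$ for the law of $y_{h+1}$ given $y_h=y$. Define
$$\mathrm{KL}_h(\nu\|\kappa)=\sum_y\nu_h(y)\,\mathrm{KL}\big(\nu_h(\cdot|y)\,\|\,\kappa(\cdot|y)\big),\qquad c_h(\nu)=\sum_{y\in O_h}\nu_h(y)\min_{p\in\mathcal C_h(y)}\mathrm{KL}\big(\nu_h(\cdot|y)\,\|\,p\big).$$
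If $\kappa$ is a flow, we use its kernel at layer $h$. Our potential is
$$F(\nu)=\sum_{k=1}^K\mathrm{KL}\big(\nu_{h(k)}\|q^k_{h(k)}\big)-\sum_{h=2}^H\mathrm{KL}(\nu_h\|u)-\sum_{h=1}^H\Big[\mathrm{KL}_h(\nu\|u)+k_h\,c_h(\nu)+\nu_h(O_h)\log d\Big].\tag{3}$$
It is large for flows that the cohorts cover poorly, that have high entropy, and that agree with the revealed dynamics.

**Algorithm 1: one round of routing.**

1. Compute a flow $\nu^*$ maximizing $F$.
2. For each $h$ and $y\in O_h$, let $p^*_h(\cdot|y)$ minimize $\mathrm{KL}(\nu_h^*(\cdot|y)\|p)$ over $p\in\mathcal C_h(y)$. At layer 1 only $y_1$ is considered.
3. The adversary enlarges the known sets.
4. For each layer $h$ that cohort $k$ crosses in this round, set $q^k_{h+1}=\sum_yq^k_h(y)\kappa^k_h(\cdot|y)$, where
$$\kappa_h^k(\cdot|y)=\begin{cases}p^*_h(\cdot|y)&\text{if $y$ was known before step 3},\\ \bar p_h(\cdot|y)&\text{if $y$ became known in step 3},\\ \nu^*_h(\cdot|y)&\text{if $y$ is still unknown.}\end{cases}$$

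The third case is an imagined transition. It lets the model keep track of routes through unknown atoms, which may later turn out to be real.

**Theorem 4.3 (Routing).** After the last round, choose any $p_h(\cdot|y)\in\mathcal C_h(y)$ for each known atom. Let $\alpha$ be the probability that the resulting chain, started at $y_1$, meets an unknown atom at some layer in $[H]$. Against every adversary,
$$\alpha^{K+2}\le(dD^2)^H\prod_{k=1}^Kq^k_{H+1}(Y_0).$$

The exponential factor is shared among the $K$ cohorts, and it depends on neither $\Delta$ nor $|Y|$. The proof is in Appendix B.

### 4.2 Pipelined Deployment in Linear MDPs

We now let the data play the adversary. With $C$ a large absolute constant, set
$$\theta^{-1}=\big\lceil C\,d^3H^7\varepsilon^{-3}\log(e/\delta)\,(5d)^{5H/K}\big\rceil,\qquad N_0=\theta^{-7},\qquad N=2HN_0,\qquad J=17d.$$

**Test functions.** For $\Lambda\succeq I$, let $w_\Lambda(s)=\operatorname{tr}(\Lambda^{-1}\Phi(s))$. Fix a minimal $\theta^4/4$-net of $\{0\preceq B\preceq I\}$ in operator norm. Put $Z(\Lambda)=\{s:\operatorname{tr}(B\Phi(s))\le3\theta^4/4\}$, where $B$ is a net point nearest to $\Lambda^{-1}$. Then
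$$\{w_\Lambda\le\theta^4/2\}\subseteq Z(\Lambda)\subseteq\{w_\Lambda\le\theta^4\}.\tag{4}$$

Let $\mathcal W$ consist of the sets $Z_0\setminus(Z_1\cup\dots\cup Z_J)$, where each $Z_j$ is $\emptyset$, $\mathcal S$ or some $Z(\Lambda)$. Let $\mathcal G_0\subseteq\mathcal G$ be a $\theta$-net in the supremum norm, of size at most $(3/\theta)^d$. Let $\Pi_0$ consist of $\sigma$ and one greedy rule for each member of $\mathcal G_0$. Define
$$\mathcal F=\{s\mapsto1_W(s)\,g(s,\pi):W\in\mathcal W,\ g\in\mathcal G_0,\ \pi\in\Pi_0\}.$$
Volume bounds for the two nets give $\log|\mathcal F|=O(d^3\log(1/\theta))$.

Given the recorded transitions $(x_j,s_j')$ at layer $h$, let $\Lambda_h=I+\sum_j\phi(x_j)\phi(x_j)^\top$. A linear kernel with parameter $\hat\mu$ *fits* if
$$\Big\|\sum_{s'}f(s')\hat\mu(s')-\Lambda_h^{-1}\sum_j\phi(x_j)f(s_j')\Big\|_{\Lambda_h}\le\frac1{2d\theta}\qquad\text{for all }f\in\mathcal F.$$
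If no kernel fits, the algorithm uses an arbitrary linear kernel.

**The model.** Take $Y=Y_0\cup\dots\cup Y_J$, with disjoint blocks of size $2|\mathcal S|$, and $D=2d(J+1)$. Some atoms $y$ receive a *label* $s(y)\in\mathcal S$. Initially only the atom $y_1$ of layer 1 is labelled, by $s_1$.

At each layer $h$ the algorithm creates disjoint *pieces* $W_{h,1},W_{h,2},\ldots\subseteq\mathcal S$. Each piece has a linear kernel $\hat P_{h,i}$ that is never revised. When piece $i$ is created, each state $s'$ is made the label of
$$1+\big\lfloor|\mathcal S|\max_x\hat P_{h,i}(s'|x)/d\big\rfloor$$
atoms in block $Y_i$ of layer $h+1$. We split $\hat P_{h,i}(s'|x)$ equally among these atoms and write $\hat P_{h,i}(y'|x)$ for the result.

An atom $y$ of layer $h$ is known once it has a label lying in a piece $W_{h,i}$. Its polytope consists of the distributions
$$(1-\theta)\hat P_{h,i}(\cdot|s(y),\rho)+\theta u,\tag{5}$$
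where $\rho$ ranges over distributions on actions. The choice $\rho=\sigma$ defines $\bar p_h(\cdot|y)$.

**Algorithm 2: pipelined exploration.** In each round, do the following.

1. **Plan.** Run steps 1 and 2 of Algorithm 1. For a known atom $y$, let $\rho_y$ realize $p_h^*(\cdot|y)$ in (5). For every other atom, let $\rho_y=\sigma$.

2. **Translate.** Consider a layer $h\ge2$ to be crossed in this round. For each pair $x$ whose state lies in a piece $W_{h-1,i}$, and each piece $W$ of layer $h$, choose a mixture $\pi^{x,W}$ of rules in $\Pi_0$ such that, for all $g\in\mathcal G$,
$$\sum_{s\in W}\hat P_{h-1,i}(s|x)\,g(s,\pi^{x,W})\ \ge\sum_{y:\,s(y)\in W}\hat P_{h-1,i}(y|x)\,g(s(y),\rho_y)-2\theta.\tag{6}$$
The rule at layer $h$ plays $\pi^{x,W}$ if the previous pair is such an $x$ and the current state lies in such a $W$. Otherwise it plays $\sigma$. The rule at layer 1 is $\rho_{y_1}$.

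3. **Deploy.** In each of the first $K$ rounds, launch $N$ episodes. Each episode privately draws a uniform *probe layer* in $[H]$. It follows the current rules before that layer and plays $\sigma$ from that layer on. For each cohort and each $h$, record the layer-$h$ transitions of the first $N_0$ episodes with probe layer $h$, or of all of them if there are fewer. Ignore all other data.

4. **Commit.** At the end of the round, update $\Lambda_h$ for each layer just crossed. If some state outside its pieces has $w_{\Lambda_h}(s)\le\theta^5$, create a new piece: $Z(\Lambda_h)$ minus the earlier pieces. Give it a kernel that fits.

5. **Advance.** Run step 4 of Algorithm 1 with the enlarged known sets.

After the last round, choose a kernel $\tilde P_h$ that fits at each layer. Given a reward, return an optimal policy of the MDP with kernels $\tilde P_h$.

**Proof sketch.** A cohort rarely visits states that remain outside the pieces after its own data are processed. By (6), the same holds for its copy in the model, so each $q^k_{H+1}(Y_0)$ is small. Theorem 4.3 then shows that no policy is likely to leave the pieces, and this suffices for planning. Appendix C gives the full proof.

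## 5 Conclusion and Future Work

In linear MDPs, the duration of an episode and the delay caused by deployments add. Overlapping the cohorts changes their required number by at most a constant factor.

Our upper bound is information-theoretic. The algorithm computes with a model whose size grows with $|\mathcal S|$, and its polynomial factors are large: $N$ scales as $\varepsilon^{-21}$. An efficient implementation, an $\varepsilon^{-2}$ rate, and the sharp constant in the exponent of $d^{\Theta(H/K)}$ are not obtained here.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. JCSS, 2008.
- I. Barnea, O. Levy, Y. Mansour. The horizon threshold in cooperative multi-agent reward-free exploration. arXiv:2602.01453, 2026.
- R. Brafman, M. Tennenholtz. R-max: a general polynomial time algorithm for near-optimal reinforcement learning. JMLR, 2002.
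- T. Cover, J. Thomas. *Elements of Information Theory*, 2nd ed., Chapter 16. Wiley, 2006.
- D. Dereniowski, Y. Disser, A. Kosowski, D. Pająk, P. Uznański. Fast collaborative graph exploration. Information and Computation 243, 2015.
- J. Huang, J. Chen, L. Zhao, T. Qin, N. Jiang, T.-Y. Liu. Towards deployment-efficient reinforcement learning: lower bound and optimality. ICLR, 2022.
- M. Kearns, S. Singh. Near-optimal reinforcement learning in polynomial time. Machine Learning, 2002.
- D. Qiao, Y.-X. Wang. Near-optimal deployment efficiency in reward-free reinforcement learning with linear function approximation. ICLR, 2023.
- J. Tropp. An introduction to matrix concentration inequalities. Foundations and Trends in Machine Learning, 2015.
- Z. Zhang, Y. Chen, J. Lee, S. Du, L. Yang, R. Wang. Deployment efficient reward-free exploration with linear function approximation. NeurIPS, 2025.
- A. Zimin, G. Neu. Online learning in episodic Markovian decision processes by relative entropy policy search. NeurIPS, 2013.

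## Appendix A: Proof of the Lower Bound

**Construction of hard instances.** There are two states, live and dead, and $A=d-1$ actions. Let $\phi(\text{live},a)=e_a$ and $\phi(\text{dead},a)=e_d$. Draw $z_1,\dots,z_H$ independently and uniformly from $[A]$.

An episode starts live. At layer $h$ it stays live if it plays $z_h$, and otherwise becomes dead forever. The only reward is 1 for being live at layer $H$. Assumption A holds, and the optimal value is 1.

Fix all of the learner's randomness, including the seeds of its episodes. Let $\tau_h$ be the first tick at which a live episode acts at layer $h$, or $\infty$ if there is none. Call a live episode's step at layer $h$ *blind* if it occurs in the round containing $\tau_h$.

**Few blind steps succeed.** Nothing before tick $\tau_h$ depends on $z_h,z_{h+1},\ldots$. In particular, the deployment of the round containing $\tau_h$ does not. Within that round an episode sees only its own history.

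Number the episodes in order of launch. Whether a given episode takes a blind step at layer $h$, and which action it then plays, are therefore functions of $z_1,\dots,z_{h-1}$. Each blind step succeeds with conditional probability $1/A$. So with probability at least $1-nA^{-\ell}\ge7/8$, no episode survives $\ell$ blind steps. Assume this event, and assume $\tau_{H-1}<\infty$.

**Number of rounds.** For $h+\ell\le H-1$, the tick $\tau_{h+\ell}$ lies in a later round than $\tau_h$. Otherwise the episode attaining $\tau_{h+\ell}$ would have survived blind steps at layers $h,\dots,h+\ell-1$. This gives the bound on $R$.

**Number of ticks.** The lag $\lambda_h=\tau_h-h$ is nonnegative and nondecreasing. We claim that $\lambda_{h+4\ell}-\lambda_h>\Delta/2$ whenever $h+4\ell\le H-1$.

Suppose first that $\Delta>2\ell$. By the preceding paragraph, three full rounds separate $\tau_h$ from $\tau_{h+4\ell}$. The lag therefore grows by at least $3\Delta-4\ell>\Delta$.

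Suppose next that $\Delta\le2\ell$ and the claim fails. The episode attaining $\tau_{h+4\ell}$ acts at each layer $j\in[h,h+4\ell)$ at most $\Delta/2$ ticks after $\tau_j$. Such a step is blind whenever its position within its round exceeds $\Delta/2$. Rounds have length at least $\Delta$, so any $4\ell$ consecutive ticks include at least $(4\ell-\Delta)/2\ge\ell$ such positions. This is a contradiction.

Summing the claim gives the bound on $T\ge\tau_{H-1}$.

**Conclusion.** If either bound of the theorem fails, then $\tau_{H-1}=\infty$ with probability at least $7/8$. That event, and the output on it, are determined by $z_1,\dots,z_{H-2}$. Given these, the output has value above $1/2$ for at most one choice of $z_{H-1}$. The success probability, averaged over instances, is thus at most $1/8+1/A<2/3$. ∎

## Appendix B: Analysis of the Routing Algorithm

We maintain that each $q_h^k$ is positive on $Y$ for $2\le h\le H$, and positive on $Y_0$ for $h=H+1$. Under this invariant $F$ is finite and continuous, so $\nu^*$ exists. The next lemma shows that Algorithm 1 is well defined and preserves the invariant.

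### B.1 Auxiliary Lemmas

**Lemma B.1.** The marginals $\nu_2^*,\dots,\nu_H^*$ are positive. The kernels $\nu_h^*(\cdot|y)$ are positive on $Y$ for $h<H$, and on $Y_0$ for $h=H$. Every flow $\nu$ satisfies
$$F(\nu)+\sum_{h=1}^H\mathrm{KL}_h(\nu\|\nu^*)\le F(\nu^*).$$

*Proof.* We first check that $F+\sum_h\mathrm{KL}_h(\cdot\|u)$ is concave.

- Cohorts at layers $1$ and $H+1$ contribute constants, because flows have fixed marginals there.
- Any other layer holds at most one cohort. In the first two sums of (3), it contributes either the concave function $-\mathrm{KL}(\nu_h\|u)$ or the linear function $\mathrm{KL}(\nu_h\|q^k_h)-\mathrm{KL}(\nu_h\|u)$.
- The map $v\mapsto\min_{p\in\mathcal C_h(y)}\mathrm{KL}(v\|p)$ is convex. So $c_h$, a sum of perspectives of such maps, is convex.
- The term $\nu_h(O_h)$ is linear.

For $\lambda\in(0,1)$, let $\nu^\lambda=(1-\lambda)\nu^*+\lambda\nu$. Expanding the logarithms gives
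$$(1-\lambda)\mathrm{KL}_h(\nu^*\|u)+\lambda\mathrm{KL}_h(\nu\|u)-\mathrm{KL}_h(\nu^\lambda\|u)=(1-\lambda)\mathrm{KL}_h(\nu^*\|\nu^\lambda)+\lambda\mathrm{KL}_h(\nu\|\nu^\lambda).$$
Together with concavity, this yields
$$F(\nu^*)\ge F(\nu^\lambda)\ge(1-\lambda)F(\nu^*)+\lambda F(\nu)+\lambda\sum_h\mathrm{KL}_h(\nu\|\nu^\lambda).$$
Hence $\sum_h\mathrm{KL}_h(\nu\|\nu^\lambda)\le F(\nu^*)-F(\nu)$.

As $\lambda\to0$, we have $\nu_h^\lambda(\cdot|y)\to\nu_h^*(\cdot|y)$ whenever $\nu_h^*(y)>0$. First take $\nu$ to have kernel $u$ for $h<H$ and $u_0$ for $h=H$. The divergences stay bounded, so $\nu_h^*(\cdot|y)$ has the stated support whenever $\nu_h^*(y)>0$. Induction on $h$ gives all the positivity claims. For a general $\nu$, the limit now gives the inequality. ∎

**Lemma B.2.** Let $p^*$ minimize $\mathrm{KL}(v^*\|p)$ over a polytope $\mathcal C$ of positive distributions. For all $p\in\mathcal C$ and all distributions $v\ll v^*$,
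$$\mathrm{KL}(v\|p^*)\le\mathrm{KL}(v\|v^*)+\mathrm{KL}(v\|p).$$

*Proof.* First-order optimality gives $\sum_yv^*(y)p(y)/p^*(y)\le1$. The left side minus the right side equals $\mathbb E_v\log\frac{v^*p}{p^*v}$. This is at most 0 by Jensen's inequality. ∎

### B.2 Proof of Theorem 4.3

**Step 1: the maximum of $F$ never increases.** Fix a round and a flow $\nu$. Primes denote quantities at the end of the round. Suppose cohort $k$ crosses layer $h$. The chain rule and data processing give
$$\mathrm{KL}(\nu_{h+1}\|q^k_{h+1})\le\mathrm{KL}(\nu_h\|q_h^k)+\mathrm{KL}_h(\nu\|\kappa_h^k).$$

Bound the last term atom by atom. At previously known atoms use Lemma B.2. At newly known atoms use $\bar p\ge p/d$ from (2). At unknown atoms $\kappa_h^k$ is the kernel of $\nu^*$. We obtain
$$\mathrm{KL}_h(\nu\|\kappa_h^k)\le\mathrm{KL}_h(\nu\|\nu^*)+c_h'(\nu)+\nu_h(O_h'\setminus O_h)\log d.$$

Since $c'_h\ge c_h$ and $k_h'=k_h+1$, the bracket for layer $h$ in (3) grows by at least the last two terms. At layers that are not crossed, the bracket does not decrease. Each layer is crossed at most once in the round, so Lemma B.1 gives
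$$F'(\nu)\le F(\nu)+\sum_{h=1}^H\mathrm{KL}_h(\nu\|\nu^*)\le F(\nu^*).$$
Initially all cohorts are at layer 1, and $F\le0$. Therefore $F\le0$ after the last round.

**Step 2: a comparison flow.** Assume $\alpha>0$. Complete the chain by setting $p_h(\cdot|y)=u_0$ at unknown atoms. Let $\mathbb P$ be its path law, and let $\mathbb Q$ be $\mathbb P$ conditioned on meeting an unknown atom at a layer in $[H]$.

Atoms of $Y_0$ are never known, so $y_{H+1}\sim u_0$ under $\mathbb Q$. Thus $\mathbb Q$ defines a flow $\nu$. The chain rule and convexity give
$$\sum_hc_h(\nu)\le\sum_h\mathrm{KL}_h(\nu\|p_h)\le\mathrm{KL}(\mathbb Q\|\mathbb P)=\log(1/\alpha).$$
Convexity and $p_h\le Du$ also give
$$\mathrm{KL}(\nu_{h+1}\|u)\le\mathrm{KL}_h(\nu\|u)\le\mathrm{KL}_h(\nu\|p_h)+\log D.$$

After the last round, $k_h=K$ and $h(k)=H+1$. Substituting these bounds in $F(\nu)\le0$ yields
$$\sum_k\mathrm{KL}(u_0\|q^k_{H+1})\le(K+2)\log(1/\alpha)+2H\log D+H\log d.$$
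Finally, $\mathrm{KL}(u_0\|q)\ge\log(1/q(Y_0))$ for every distribution $q$. ∎

## Appendix C: Analysis of Algorithm 2

Let $Z_h^k$ be the union of the pieces of layer $h$ at the end of the round in which cohort $k$ crosses it. Let $\pi^k$ be the policy formed by the rules given to cohort $k$ at layers $1,\dots,H$, without probing. Probabilities under $\pi^k$ refer to a fresh trajectory, with the algorithm's run held fixed.

### C.1 Validity of the Model

**Lemma C.1.** Each layer has at most $J$ pieces, and the model satisfies the conditions of Section 4.1.

*Proof.* Let $\Lambda\preceq\Lambda'$ be the matrices at two consecutive creations in one layer. By (4), the state triggering the second has $w_\Lambda(s)>\theta^4/2$, while $w_{\Lambda'}(s)\le\theta^5$. So $\Lambda^{-1/2}\Lambda'\Lambda^{-1/2}$ has an eigenvalue at least $1/(2\theta)\ge\theta^{-1/2}$. Its other eigenvalues are at least 1, so $\det\Lambda'\ge\theta^{-1/2}\det\Lambda$.

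Determinants lie between 1 and $(1+KN_0)^d\le\theta^{-8d}$. Hence there are at most $1+16d\le J$ pieces.

By the last inequality of (1), a piece labels at most $2|\mathcal S|$ atoms, so its block is large enough. Each of these atoms receives probability at most $d/|\mathcal S|=D/|Y|$. This and the first inequality of (1) give (2). The distributions (5) are positive, atoms of $Y_0$ are never labelled, and $u_0\le(J+1)u\le Du$. ∎

It follows that every piece, and every set $\mathcal S\setminus Z_h^k$, belongs to $\mathcal W$.

The mixtures in (6) also exist. For each $g\in\mathcal G$, some rule in $\Pi_0$ is within $2\theta$ of $\max_ag(s,a)$ at every state, and so satisfies (6) for that $g$. The difference between the two sides of (6) is affine in $g$ and in the mixture. The minimax theorem gives one mixture that works for all $g$.

### C.2 Concentration Bounds

We use two standard results.

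**Fact 1** (Abbasi-Yadkori et al., 2011, Theorem 1). Let the vectors $v_j$ be predictable and the noises $\xi_j$ be conditionally $b$-sub-Gaussian. Put $\Lambda_t=I+\sum_{j\le t}v_jv_j^\top$. With probability at least $1-\delta'$, for all $t$,
$$\Big\|\sum_{j\le t}\xi_jv_j\Big\|^2_{\Lambda_t^{-1}}\le2b^2\log\big(\sqrt{\det\Lambda_t}/\delta'\big).$$

**Fact 2** (Tropp, 2015, Theorem 5.1.1). Let $X_j$ be independent $d\times d$ matrices with $0\preceq X_j\preceq I/\gamma$ and $\sum_j\mathbb EX_j=I$. Then $\sum_jX_j\succeq I/2$ with probability at least $1-de^{-\gamma/8}$.

**Lemma C.2.** With probability at least $1-\delta$, both of the following hold.

(a) Let $W\in\mathcal W$ and $g\in\mathcal G$. Let $f$ be $1_W\max_ag(\cdot,a)$, or $1_Wg(\cdot,\pi)$ for a mixture $\pi$ of rules in $\Pi_0$. Then for every action $a$,
$$|(\hat P_{h,i}-P_h)f(s,a)|\le3\theta\ \text{ for }s\in W_{h,i},\qquad |(\tilde P_h-P_h)f(s,a)|\le3\theta\ \text{ for }s\in Z_h^K.$$

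(b) For all $k$ and $h$, $\Pr_{\pi^k}(s_h\notin Z_h^k)\le\theta$.

*Proof.* (a) Apply Fact 1 to the recorded transitions of each layer and to each $f\in\mathcal F$, with $b=1/2$ and $\delta'=\delta/(3H|\mathcal F|)$. With probability at least $1-\delta/3$, the true kernel's error in the definition of fitting is always at most
$$\sqrt d+\sqrt{8d\log(1/\theta)+\log(3H|\mathcal F|/\delta)}\le\frac1{2d\theta}.$$
The term $\sqrt d$ is the bias from regularization, and the inequality holds for large $C$.

So the true kernel always fits. Any other kernel that fits differs from it on $f\in\mathcal F$ by at most
$$\frac{\|\phi(s,a)\|_{\Lambda_h^{-1}}}{d\theta}\le\frac{\sqrt{w_{\Lambda_h}(s)}}{\theta},$$
by (1). On the stated sets this is at most $\theta$, by (4) and because $\Lambda_h$ only grows. Each function in (a) is uniformly within $\theta$ of a mixture of members of $\mathcal F$, which adds $2\theta$.

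(b) Except with probability $KHe^{-N_0/4}\le\delta/3$, each cohort has at least $N_0$ episodes for each probe layer. Condition on such a choice of probe layers, and fix $k$ and $h$.

The selected episodes supply no data until after the rules $\pi_1^k,\dots,\pi^k_{h-1}$ have been chosen. Conditional on these rules, their layer-$h$ features $\phi_j$ are therefore independent, with second moment $\Sigma=\mathbb E_{\pi^k}\Phi(s_h)$.

Let $\gamma=\lceil8\log(3dKH/\delta)\rceil$ and $M=\gamma I+N_0\Sigma$. Apply Fact 2 to the matrices $M^{-1/2}\phi_j\phi_j^\top M^{-1/2}$ together with $\gamma$ copies of $M^{-1}$. With probability at least $1-\delta/(3KH)$, we get $\gamma I+\sum_j\phi_j\phi_j^\top\succeq M/2$. The updated matrix then satisfies $\Lambda_h\succeq M/(2\gamma)$, and so
$$\mathbb E_{\pi^k}w_{\Lambda_h}(s_h)=\operatorname{tr}(\Lambda_h^{-1}\Sigma)\le2\gamma d/N_0\le\theta^6.$$
After the commit step, every $s\notin Z_h^k$ has $w_{\Lambda_h}(s)>\theta^5$. Markov's inequality and a union bound finish the proof. ∎

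From now on we work on this event.

### C.3 From Real Cohorts to Model Cohorts

**Lemma C.3.** For every $k$, $q^k_{H+1}(Y_0)\le90dH\theta$.

*Proof.* Let $V_h(y)$ be the probability that the chain $\kappa^k$, started from atom $y$ of layer $h$, ends in $Y_0$. Then $q^k_{H+1}(Y_0)=V_1(y_1)$. Define
$$G_h(s,a)=\begin{cases}\sum_{y'}\hat P_{h,i}(y'|s,a)V_{h+1}(y')&\text{if }s\in W_{h,i}\subseteq Z_h^k,\\1&\text{if }s\notin Z_h^k.\end{cases}$$
On each of these at most $J+1$ sets, $G_h$ agrees with a member of $\mathcal G$.

Below, $\rho_y$ refers to the round in which cohort $k$ crosses the layer of $y$. If an atom $y$ of layer $h$ is labelled by the end of that round, then
$$V_h(y)\le G_h(s(y),\rho_y)+\theta.\tag{7}$$
Indeed, if $s(y)\notin Z_h^k$, the right side exceeds 1. Otherwise $y$ is known by the end of the round, and $\kappa_h^k(\cdot|y)$ is (5) with $\rho=\rho_y$.

Fix $h<H$ and a pair $x$ whose state lies in $W_{h,i}\subseteq Z_h^k$. Let $\pi^x$ be the rule that $\pi^k$ uses at layer $h+1$ after $x$. We claim that
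$$\sum_{y'}\hat P_{h,i}(y'|x)\,G_{h+1}(s(y'),\rho_{y'})\le\sum_{s'}\hat P_{h,i}(s'|x)\,G_{h+1}(s',\pi^x)+2J\theta.\tag{8}$$
Consider the moment when the rule for layer $h+1$ was chosen.

- If $W_{h,i}$ did not yet exist, block $Y_i$ of layer $h+1$ was unlabelled. Every $\rho_{y'}$ in (8) is then $\sigma$, and so is $\pi^x$. The two sums are equal.
- If $W_{h,i}$ existed, apply (6) on each piece of layer $h+1$ that existed then. On all other states, both sums use $\sigma$.

This proves (8). The function $s'\mapsto G_{h+1}(s',\pi^x)$ is a sum of at most $J+1$ functions covered by Lemma C.2(a). Combining that lemma with (7) and (8),
$$G_h(x)\le\mathbb E_{\pi^k}\big[G_{h+1}(x_{h+1})\mid x_h=x\big]+(5J+4)\theta.$$

The remaining pairs $x_h$ have total probability at most $\theta$, by Lemma C.2(b). Hence
$$\mathbb E_{\pi^k}G_h(x_h)\le\mathbb E_{\pi^k}G_{h+1}(x_{h+1})+5(J+1)\theta.$$
No $\hat P_{H,i}$ puts mass on $Y_0$, so $\mathbb E_{\pi^k}G_H(x_H)=\Pr_{\pi^k}(s_H\notin Z_H^k)\le\theta$. Applying (7) at $y_1$ and summing gives $V_1(y_1)\le5(J+1)H\theta\le90dH\theta$. ∎

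### C.4 Proof of Theorem 4.1

The values of $N$, $T$ and $R$ follow from the parameters and the schedule. It remains to prove accuracy.

**Step 1: no policy is likely to leave the pieces.** Let $U_h(s)$ be the largest probability, starting from $s$ at layer $h$ of the true MDP, that $s_j\notin Z_j^K$ for some $j\in[h,H]$. Then $U_{H+1}=0$ and
$$U_h(s)=\begin{cases}\max_aP_hU_{h+1}(s,a)&\text{if }s\in Z_h^K,\\1&\text{otherwise.}\end{cases}$$
So $U_h$ is a sum of at most $J+1$ functions covered by Lemma C.2(a).

At each known atom, choose the distribution (5) given by a maximizing action for its label. Let $\alpha_h(y)$ be the probability that this chain, started from $y$ at layer $h$, meets an unknown atom by layer $H$. We claim that every labelled atom satisfies
$$U_h(s(y))\le\alpha_h(y)+(H+1-h)(3J+4)\theta.$$
This follows by backward induction. At an unknown atom of a layer $h\le H$, we have $\alpha_h(y)=1$. At a known atom, replacing $P_h$ by $\hat P_{h,i}$ costs at most $3(J+1)\theta$, and the uniform term in (5) costs at most $\theta$.

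Let $\alpha=\alpha_1(y_1)$. Since $K+2\le3K$ and $dD^2\le(5d)^5$, Theorem 4.3 and Lemma C.3 give
$$\alpha^3\le(5d)^{5H/K}\cdot90dH\theta\le\Big(\frac{\varepsilon}{4H^2}\Big)^3.$$
Therefore $U_1(s_1)\le\varepsilon/(4H^2)+72dH\theta$.

**Step 2: planning.** Fix any rewards in $\mathcal G$. Let $\tilde V_h$ and $\tilde\pi$ be the optimal values and the greedy policy under the kernels $\tilde P_h$. Each $\tilde V_{h+1}/H$ has the form $\max_ag(\cdot,a)$ with $g\in\mathcal G$.

By Lemma C.2(a), the error $e_h=|(\tilde P_h-P_h)\tilde V_{h+1}|$ is at most $3H\theta$ on $Z_h^K$. Elsewhere it is at most $H$. Let $\pi^*$ be optimal in the true MDP. Unrolling the Bellman equations gives
$$V_1^*(s_1)-\tilde V_1(s_1)\le\sum_h\mathbb E_{\pi^*}e_h(x_h),\qquad \tilde V_1(s_1)-V_1^{\tilde\pi}(s_1)\le\sum_h\mathbb E_{\tilde\pi}e_h(x_h).$$
Adding these and using Step 1,
$$V_1^*(s_1)-V_1^{\tilde\pi}(s_1)\le2H^2\big(3\theta+U_1(s_1)\big)\le\frac\varepsilon2+150dH^3\theta\le\varepsilon.$$
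The event of Lemma C.2 does not depend on the rewards, so the bound holds for all of them at once. ∎
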